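# METHOD FOR DECODING A k-TERM REPRESENTATION FROM COMPRESSED MEASUREMENTS WITH A SHORT RANDOM SEED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An explicit randomized scheme recovers a near-best $k$-term representation of a signal of length $n$. For fixed $\gamma>0$ and failure probability $\delta=n^{-c}$, where $c$ is any positive integer, its matrix is specified by $(1+\gamma)\log_2(1/\delta)+O(\log n)$ random bits and has
$$m=O\big(\epsilon^{-1}k\log n+\epsilon^{-2}(k+\log(1/\delta))\big)$$
rows. For each fixed signal, with probability at least $1-\delta$, the decoder returns at most $k$ terms whose squared error is within a factor $1+\epsilon$ of the best possible. Decoding takes expected time $m\cdot\mathrm{polylog}(1/\delta)$ in exact real arithmetic.

Every scheme with $m\le n/100$ rows needs at least $\log_2(1/\delta)+\log_2(n/m)-9$ random bits. The number of rows is optimal up to a constant factor when $k\le n^{1-\Omega(1)}$, $\epsilon\le1/100$, and $n$ exceeds a large constant times $\epsilon^{-2}(k\log n+\log(1/\delta))$.

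### References Cited

1. Cormode, Muthukrishnan, U.S. Patent 7,584,396, 2009.
2. Charikar, Chen, Farach-Colton, *Finding frequent items in data streams*, ICALP 2002.
3. Gilbert, Li, Porat, Strauss, *Approximate sparse recovery: optimizing time and measurements*, STOC 2010.
4. Price, Woodruff, *(1+ε)-approximate sparse recovery*, FOCS 2011.
5. Gilbert, Ngo, Porat, Rudra, Strauss, *ℓ2/ℓ2-foreach sparse recovery with low risk*, ICALP 2013.
6. Larsen, Nelson, Nguyễn, Thorup, *Heavy hitters via cluster-preserving clustering*, FOCS 2016.
7. Li, Nakos, Woodruff, *On low-risk heavy hitters and sparse recovery schemes*, arXiv:1709.02919.
8. Nakos, Song, *Stronger ℓ2/ℓ2 compressed sensing; without iterating*, STOC 2019.
9. Fischer, Nakos, *ℓ2/ℓ2 sparse recovery via weighted hypergraph peeling*, arXiv:2510.20361.
10. Kane, Meka, Nelson, *Almost optimal explicit Johnson–Lindenstrauss families*, RANDOM 2011.
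11. Clarkson, Woodruff, *Numerical linear algebra in the streaming model*, STOC 2009.
12. Kane, Nelson, *A derandomized sparse Johnson–Lindenstrauss transform*, arXiv:1006.3585.
13. Raz, *Extractors with weak random seeds*, STOC 2005.
14. Zuckerman, *Linear degree extractors and the inapproximability of Max Clique and Chromatic Number*, Theory of Computing, 2007.
15. Hoory, Linial, Wigderson, *Expander graphs and their applications*, Bull. AMS, 2006.
16. Cohen, Dahmen, DeVore, *Compressed sensing and best k-term approximation*, J. AMS, 2009.
17. Hopkins, Li, Zhang, *Robust and heavy-tailed mean estimation made simple, via regret minimization*, NeurIPS 2020.

## BACKGROUND

Compressed sensing seeks a sparse representation of a signal from a small number of linear measurements. A guarantee relative to each signal's own best squared error requires randomness unless the number of measurements is linear in $n$ [16]. The random choices must be stored and shared by the sensor and the decoder, so their number is a cost of the scheme.

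Cormode and Muthukrishnan [1] count this cost. Their main theorem states failure probability $n^{-c}$, output of support $k$, $O(ck\log^3n/\epsilon^2)$ measurements, decoding time $O(c^2k\log^3n/\epsilon^2)$, and a description of $O(c^2\log n)$ bits. Later work reduced the number of measurements and the decoding time. To my knowledge, no published scheme combines the optimal number of measurements with a seed of the optimal order. This paper gives such a scheme, and for large $c$ it brings the seed within a factor $1+\gamma$ of the minimum.

## SUMMARY

Let $\Psi$ be an orthonormal dictionary for $\mathbb R^n$, and let $R^k_{opt}$ be a best $k$-term representation of a signal $A$. Write $\ell=\log_2n$ and $\lambda=c\ell$.

**Theorem 1.** Fix $\gamma>0$. For all integers $n\ge2$, $1\le k\le n$, $c\ge1$, and all $0<\epsilon\le1$, there is an explicit random matrix $T\in\{0,\pm1\}^{m\times n}$ with the following properties.

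1. $T$ is determined by $(1+\gamma)\lambda+O(\log n)$ uniform bits. Each entry is computable from them in time $\lambda^{O(1)}$.
2. $m=O\big(\epsilon^{-1}k\log n+\epsilon^{-2}(k+\lambda)\big)$.
3. For each $A$, a deterministic decoder given the seed and $T\Psi A$ returns a representation $R$ with at most $k$ terms. With probability at least $1-n^{-c}$,
$$\|R-A\|_2^2\le(1+\epsilon)\|R^k_{opt}-A\|_2^2 .$$
4. For each $A$, the expected decoding time is $m\lambda^{O(1)}$. The worst-case time is polynomial in $n$.

Implied constants may depend on $\gamma$. Real arithmetic, square roots and comparisons have unit cost.

**Theorem 2.** Consider any nonadaptive scheme with $m$ rows that has the guarantee in item 3.

1. If $m\le n/100$, its matrix needs at least $\lambda+\log_2(n/m)-9$ random bits.
2. If $\epsilon\le1/100$ and $n\ge C\epsilon^{-2}(k\log n+\lambda)$ for a sufficiently large constant $C$, then $m=\Omega\big(\epsilon^{-1}k\log(n/k)+\epsilon^{-2}(k+\lambda)\big)$.

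## DESCRIPTION OF THE DRAWINGS

FIG. 1 lists the parts of the transform matrix of a base scheme, which uses $O(\lambda)$ random bits.

FIG. 2 shows the decoding procedure of the base scheme. Theorem 1 combines a constant number of copies of this scheme.

## DETAILED DESCRIPTION

Put $x=\Psi A$. The measurements are $Tx$, and by Parseval's equality it suffices to approximate $x$. Let $H$ index its $k$ largest entries in magnitude. Let $\tau_j$ be the norm of $x$ with its $j$ largest entries removed, and put $\tau=\tau_k$. Unmarked norms are Euclidean or operator norms, and $\|z\|_{(k)}=\max_{|S|\le k}\|z_S\|$. Medians are lower medians.

### Attributes of a scheme and earlier work

**Size and error guarantee.** The main theorem of [1] prints the factor $1+\epsilon^2$. I read it as $1+\epsilon$, as [4] does, since Theorem 2 excludes the printed version for small $\epsilon$. When more than $k$ output terms are allowed, $O(\epsilon^{-1}k\log(n/k))$ rows suffice at constant failure probability [3, 8]. Fischer and Nakos [9] decode $O(\epsilon^{-1}k\log n)$ rows in linear time. For output of support $k$, Nakos and Song [8, §1.6] use $O(\epsilon^{-1}k\log(\epsilon n/k)+\epsilon^{-2}k\log(k/\epsilon))$ rows at constant failure probability. The sketch of [6] gives $O(\epsilon^{-2}k\log n)$ rows at inverse polynomial failure probability.

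**Failure model.** Smaller failure probabilities are treated in [5, 7]. For $k=n^{\Omega(1)}$ and constant $\epsilon$, [7] reaches $(n/k)^{-k/\log k}$ with $O(k\log(n/k))$ rows. Taking $c=k$ in Theorem 1 gives $n^{-k}$ with $O(k\log n)$ rows.

**Transformation cost.** The low-risk scheme of [5] uses $\tilde O(k)$-wise independence, and that of [7] uses full randomness. Even for preserving the norm of one vector, the explicit Johnson–Lindenstrauss family of [10] takes $O(\log n+\lambda\log(\lambda/\epsilon))$ bits. The construction below does not need such a family with a short seed. It uses groups of measurements that individually fail much more often than $n^{-c}$, and it tolerates a small fraction of bad groups.

**Reconstruction cost.** Here Theorem 1 does not dominate earlier work. Its time bound is an expectation, whereas those of [1, 6, 8, 9] are not, and I have not optimized the exponent of $\lambda$ or the constants. I also do not claim the bound of [1] on the time to write out $T\Psi$.

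**Borrowed ideas.** The following ingredients are known:

- count tables [2] and bit tests [1];
- tail estimation by sampling and search in a prefix tree [8], with a tolerance for errors that resembles sequential decoding;
- iterative hard thresholding (Blumensath–Davies), with medians (Berinde–Indyk–Ružić) and least squares steps (Foucart);
- median-of-means estimation of vectors (Lugosi–Mendelson), its analysis by Gaussian rounding (Depersin–Lecué; [17]), the spectral filter (Diakonikolas et al.), and nets from random rounding (Livshyts);
- error reduction by expander walks and condensers [13–15]. Błasiok used related samplers for distinct elements.

The contribution is a recovery scheme whose every stage tolerates these short seeds. Its main components are the certification test of Lemma 6 and an accuracy guarantee that survives coordinatewise medians (Lemmas 9 and 10).

### Linked trials

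For the base scheme, pad $n$ to a power of two and decrease $\epsilon$ by a constant factor so that $\epsilon=4^{-j}\le1/16$. If $n$ is bounded or $(k+\lambda)/\epsilon^2>n$, the identity matrix suffices, so assume neither holds.

Hash functions are random polynomials over a binary field of size $n^{O(1)}$. A $p$-wise independent function therefore costs $O(p\ell)$ bits. Bucket counts are powers of two.

**Lemma 1.** For $0<b<1/2$, one can generate uniform strings $s_1,\dots,s_L\in\{0,1\}^r$ from $r+O(L\log(1/b))$ bits with the following property. If sets $B_t$ have density at most $b'$, where $b'\ge b$, then for every $I\subseteq[L]$,
$$\Pr[s_t\in B_t\text{ for all }t\in I]\le(2b')^{|I|}.$$

*Proof.* Pad $r$ to be even. Walk on a power of the Margulis–Gabber–Galil expander [15] whose nontrivial eigenvalues have magnitude at most $b$. Every positive power of the transition matrix is the averaging operator plus an operator of norm at most $b$. Restricted to rows and columns in sets of density at most $b'$, it has norm at most $2b'$. Multiply these bounds along $I$. ∎

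Trials using these seeds are *linked at level $b$*. Fix $\beta=2^{-2001}$, which is the level unless another is stated. Suppose each trial is bad with probability at most $\beta^p$, and the level is at most $\beta^p$. A union bound over subsets gives
$$\Pr[\text{at least }L/1000\text{ trials are bad}]\le2^L(2\beta^p)^{L/1000}\le2^{-pL}.\tag{1}$$

We also use two elementary facts. For 4-wise independent signs, the Paley–Zygmund inequality gives
$$\Pr\Big[\big|\textstyle\sum_i\sigma_ia_i\big|\ge\|a\|/2\Big]\ge3/16.\tag{2}$$
If $e$ is the coordinatewise median of $e^1,\dots,e^L$, and $I\subseteq[L]$ has size at least $3L/4$, then
$$|e_i|^p\le\frac4L\sum_{t\in I}|e_i^t|^p\qquad(p=1,2).\tag{3}$$
Indeed, at least $L/4$ indices $t\in I$ have $|e_i^t|\ge|e_i|$.

### Defining the transform matrix

A *count table* $\Gamma$ with $B$ buckets has the entry $\sigma(i)$ in position $(h(i),i)$ and zeros elsewhere. Here $h$ is pairwise independent, and the signs $\sigma$ are 4-wise independent and independent of $h$. Expanding the square gives
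$$\mathbb E\big(\langle\Gamma u,\Gamma z\rangle-\langle u,z\rangle\big)^2\le2\|u\|^2\|z\|^2/B.\tag{4}$$

A *$q$-probe* is one measurement $y(z)=\sum_{i\text{ sampled}}\sigma_iz_i$. The sampling indicators are 8-wise independent with mean $q$, a negative power of two. The signs are 8-wise independent and independent of the sampling.

A *$(q,\eta)$-gauge* consists of $20\lambda$ linked blocks. Each block has $N$ pairwise independent $q$-probes, where $N$ is $1/(\beta\eta^2)$ rounded up to a power of two. The gauge's *reading* of a function $f$ is the median of the block averages of $f(y)$. By Chebyshev's inequality and (1), for fixed $f$ and $z$ the reading is within $\eta\sqrt{\operatorname{Var}f(y)}$ of $\mathbb Ef(y)$, except with probability $n^{-20c}$.

To build a block, draw four polynomials $P,P',Q,Q'$ of degree at most 7. Index the probes by elements $a$ of an additive subgroup of size $N$. Probe $a$ samples $i$ if the first $\log_2(1/q)$ bits of $P(i)+aP'(i)$ vanish, and takes its sign from the first bit of $Q(i)+aQ'(i)$. The probes that sample $i$ solve a linear system over $\mathbb F_2$, so they can be listed in expected time $(1+qN)\ell^{O(1)}$.

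Let $K$ be $1600(k+c)/\epsilon$ rounded up to a power of two. The matrix $T$ stacks the following parts, whose seeds are independent of one another.

**FIG. 1**

| Part | Contents | Rows |
|---|---|---|
| (a) Scale | A $(q_0,1/100)$-gauge with $\frac1{200k}<q_0\le\frac1{100k}$ | $O(\lambda)$ |
| (b) Estimation | $25\ell$ count tables with $O(K)$ buckets and $4c$-wise independent $h,\sigma$, linked at level $\beta^c$ | $O(K\ell)$ |
| (c) Prefixes | $\ell$ linked trials; trial $t$ has $g=O(1)$ independent count tables with $O(K)$ buckets, where $h$ is applied to the first $t$ bits of the index | $O(K\ell)$ |
| (d) Bits | $25\ell$ linked count tables with $B'\in[K/\ell,2K/\ell)$ buckets; each bucket has one counter for every bit position and bit value; omitted if $K<\ell$ | $O(K\ell)$ |
| (e) Certification | $20\lambda$ linked count tables with $O(\epsilon^{-2})$ buckets, a $(\sqrt\epsilon/K,\epsilon)$-gauge, and a $(1/K,\epsilon)$-gauge | $O(\lambda/\epsilon^2)$ |
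| (f) Dense blocks | $25\ell$ matrices with $O(c/\epsilon)$ rows and $O(c)$-wise independent $\pm1$ entries, linked at level $\beta^c$ | $O(\lambda/\epsilon)$ |
| (g) Refinement | $O(\lambda)$ linked count tables with $\Theta((1+k/\lambda)\epsilon^{-2})$ buckets | $O((k+\lambda)/\epsilon^2)$ |

In (d), a counter holds the signed sum over those indices in its bucket that have the specified bit. All constants in the table are taken sufficiently large.

The total number of rows is as in Theorem 1. Parts (b) and (f) have an initial seed of $O(c\ell)$ bits, followed by $O(\ell)$ steps of $O(c)$ bits. The other parts have initial seeds of $O(\ell)$ bits, followed by $O(\lambda)$ steps of $O(1)$ bits. The whole seed therefore has length $O(\lambda)$.

### Reconstruction of the coefficients

**FIG. 2**

```
1. Estimate the scale V of the tail from (a).
2. For s = 1, ..., log n:
      search the prefix tree (c) with tolerance s;
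      extend the resulting list using (d);
      assign values from (b) to obtain a candidate;
      if (e) accepts the candidate, go to step 4.
3. Estimate every coordinate from (b), and correct the result using (f).
4. Refine the largest coefficients using (g).
```

By linearity, the decoder can compute the measurements of $x-\hat x$ for any known $\hat x$. Parts (c) and (d) affect only the running time: certification protects against a wrong list.

**The scale.** Let $t^*$ be the largest $t\ge0$ for which the reading of $\mathbf 1[y^2\ge t]$ in (a) is at least $0.05$. Put $V^2=8t^*/q_0$.

**Lemma 2.** Except with probability $2n^{-20c}$, we have $\tau_K\le V\le30\tau$.

*Proof.* A probe samples a member of $H$ with probability at most $0.01$. Markov's inequality for the other coordinates gives $\Pr[y^2>100q_0\tau^2]\le0.02$. The reading of this event is then at most $0.03$, so $V^2\le800\tau^2$.

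Let $j=8/q_0\le K$. We have $\sum_i\min(x_i^2,\tau_j^2/j)\ge\tau_j^2$, because either $j$ entries reach the cap or all entries outside the largest $j$ lie below it. Choose $0\le b_i\le\min(x_i^2,\tau_j^2/j)$ with sum $\tau_j^2$. Their sampled sum has mean $q_0\tau_j^2$ and variance at most $q_0\tau_j^4/j$. It is therefore at least half its mean with probability at least $1/2$. By (2), $\Pr[y^2\ge q_0\tau_j^2/8]\ge3/32$. The corresponding reading exceeds $0.05$, so $V\ge\tau_j\ge\tau_K$. ∎

Condition from now on on such a $V$, and put $\mu=V/\sqrt K$. Call $i$ *heavy* if $|x_i|>\mu$. Then
$$\sum_i\min(1,x_i^2/\mu^2)\le2K,\tag{5}$$
so at most $2K$ coordinates are heavy. If $V=0$, read the summand as $\mathbf 1[x_i\ne0]$. The arguments below then remain valid, with a nonnegative variable of mean zero vanishing almost surely.

**Estimation.** Let $\tilde x_i$ be the median of $\sigma(i)(\Gamma x)_{h(i)}$ over the tables in (b). Call $i$ *exceptional* if $|\tilde x_i-x_i|>\mu$.

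**Lemma 3.** Except with probability $n^{-24c}$, fewer than $c$ coordinates are exceptional. Except with probability $n^{-24}$, none is.

*Proof.* Fix a set $J$ of $c$ coordinates and one table with $B$ buckets. We bound the probability that this table errs by more than $\mu$ on more than $c/4$ members of $J$.

If more than $c/8$ members share a bucket with another member, then more than $c/16$ collide with an earlier member. This has probability at most $2^c(c/B)^{c/16}$.

Now condition on $h|_J$. For a bucket $b$, let $N_b$ count its heavy coordinates outside $J$, and let $\xi_b$ be the signed sum of its other coordinates outside $J$. If a member of $J$ has no other member in its bucket, an error requires $Z_b=N_b+\xi_b^2/\mu^2\ge1$.

Expand $\prod_bZ_b$ over $t=\lceil c/8\rceil$ distinct buckets. Each monomial involves at most $2t$ coordinates, and a coordinate can occur in only one factor. The signs remove all cross terms, so (5) gives $\mathbb E\prod_bZ_b\le(2K/B)^t$. The probability we are bounding is thus at most
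$$2^{c+1}(2K/B)^{c/16}\le\beta^c,$$
once $B/K$ is a large enough constant.

If all of $J$ is exceptional, at least a third of the tables err on more than $c/4$ of its members. Apply (1) and sum over at most $n^c$ sets $J$. For a single coordinate, the same calculation bounds the error probability of a table by $2K/B\le\beta$. Applying (1) and summing over $n$ coordinates gives the second claim. ∎

Let $x^\circ_i=\tilde x_i$ if $|\tilde x_i|>2\mu$, and let $x_i^\circ=0$ otherwise. For a nonexceptional $i$,
$$|x_i-x_i^\circ|\le\min(|x_i|,3\mu),\qquad x_i^\circ\ne0\ \Rightarrow\ i\text{ is heavy}.\tag{6}$$
By (5), any vector $w$ with $|w_i|\le\min(|x_i|,3\mu)$ for all $i$ has $\|w\|^2\le18V^2$.

**The tree search.** A node at depth $t$ is a prefix of length $t$. It *fires* if one of its $g$ counters in (c) has magnitude greater than $\mu/2$. The search with tolerance $s$ descends from the root. It discards a node of depth at least $s$, together with its subtree, if fewer than $s/2$ of the last $s$ nodes on its path fire.

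Let $\Lambda_s$ be the set of surviving leaves and $N_s$ the number of surviving nodes. Put $\rho=2\sqrt{2\beta}<2^{-8}$.

**Lemma 4.** A heavy coordinate is absent from $\Lambda_s$ with probability at most $\ell\rho^s$. For every event $F$,
$$\mathbb E[N_s\mathbf 1_F]=O(K\ell2^s)\sqrt{\Pr F}.$$

*Proof.* Choose $g$ with $(13/16)^g\le\beta$. By (2), an ancestor of a heavy coordinate fails to fire with probability at most $\beta$. By Lemma 1, a given window of $s$ ancestors has more than $s/2$ such failures with probability at most $2^s(2\beta)^{s/2}=\rho^s$. This proves the first claim.

Call a node $u$ *faint* if the entries below it have energy $\|x_u\|^2\le\beta\mu^2/(8g)$. At each depth only $O(K)$ nodes are not faint, because $\tau_K^2\le K\mu^2$. Apply Chebyshev's inequality conditionally on $h$, and then use (5). A given counter of a faint node exceeds $\mu/2$ with probability at most
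$$4\|x_u\|^2/\mu^2+8K/B\le\beta/g,$$
provided $B\ge16gK/\beta$. So a faint node fires with probability at most $\beta$.

Consider a node at distance $d$ below its lowest nonfaint ancestor, counting the root as nonfaint. Its path contains $\lfloor d/s\rfloor$ disjoint windows of faint nodes. By Lemma 1 it survives with probability at most $\rho^{s\lfloor d/s\rfloor}$. Applying Cauchy–Schwarz to each node gives
$$\mathbb E[N_s\mathbf 1_F]\le O(K\ell)\sqrt{\Pr F}\sum_{d\ge0}2^d\rho^{s\lfloor d/s\rfloor/2}=O(K\ell2^s)\sqrt{\Pr F}.\qquad∎$$

**Extending the list.** Subtract $x^\circ_{\Lambda_s}$ from the measurements in (d). From each bucket read an index, choosing at each bit position the value whose counter is larger in magnitude. Add these $O(K)$ indices to $\Lambda_s$. The candidate $\hat x^{(s)}$ is $x^\circ$ restricted to the extended list.

Call $z$ *clean* if $z=v+w$ with disjoint supports and
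$$|\operatorname{supp}v|\le\epsilon^{3/2}K,\quad\|v\|^2\le\epsilon V^2,\quad\|w\|_\infty\le3\mu,\quad\|w\|^2\le18V^2.$$

**Lemma 5.** The residual $x-\hat x^{(s)}$ is clean except with probability $X\rho^s+2n^{-24}$, where $X=288\ell^3/(\beta\epsilon^{3/2})$.

*Proof.* Put $D=\beta\epsilon^{3/2}K/(144\ell^2)$. By Lemma 4 and Markov's inequality, $\Lambda_s$ misses more than $D$ heavy coordinates with probability at most $X\rho^s$. Suppose it misses at most $D$, and that no coordinate is exceptional.

By (6), $x-x^\circ_{\Lambda_s}=v+w$, where $v$ consists of the missed heavy entries and $w$ satisfies the last two conditions for cleanness. If $K<\ell$, then $D<1$ and $v=0$, so we are done.

Otherwise fix a missed coordinate $i$. In one table of (d), it collides with another missed coordinate with probability at most $D/B'\le\beta/2$. The squared contributions of $w$ to the $2\ell$ counters of its bucket have expected sum $\ell\|w\|^2/B'\le18\ell^2\mu^2$. With probability at least $1-\beta/2$, every such contribution is at most $6\ell\mu/\sqrt\beta$ in magnitude.

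If $|x_i|>12\ell\mu/\sqrt\beta$, the table therefore returns $i$ with probability at least $1-\beta$. By (1), all such coordinates are found except with probability $n^{-24}$. The heavy entries still missing have total energy at most $144D\ell^2\mu^2/\beta\le\epsilon V^2$. All other residual entries still obey the first bound in (6). ∎

**Certification.** Given a residual $z$, compute three numbers from (e).

- $\hat F$ is the median of $\|\Gamma z\|^2$ over the count tables.
- $\hat p$ is the first gauge's reading of $\mathbf 1[|y|>30\mu]$.
- $\hat E$ is the second gauge's reading of $K\min(y^2,\kappa)$, where $\kappa=\mu^2/\sqrt\epsilon$.

For a sufficiently large constant $C_1$, accept if
$$\hat F\le40V^2,\qquad\hat p\le5\epsilon^2,\qquad\hat F-\hat E\le C_1\epsilon V^2.$$
The second test limits the number of large entries. The third then limits their energy, since clipping hides that energy from $\hat E$ but not from $\hat F$.

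Call $z$ *adequate* if $\|z\|\le9V$ and $\|z\|_{(k)}=O(\sqrt\epsilon\,V)$, with a fixed implied constant.

**Lemma 6.** Fix $z$. Except with probability $3n^{-20c}$, a clean $z$ is accepted and an accepted $z$ is adequate.

*Proof.* By (4) and (1), we may assume $|\hat F-\|z\|^2|\le\epsilon\|z\|^2/2$, and that both readings meet their error bounds. Clean vectors pass the first test, and every vector passing it has $\|z\|^2\le80V^2$.

*A clean vector passes the second test.* Let $b_i$ be the contribution of $w_i/(3\mu)$ to a $(\sqrt\epsilon/K)$-probe. Then $|b_i|\le1$ and $\sum_i\mathbb Eb_i^2\le2\sqrt\epsilon$. Write $p_r=\sum_ib_i^r$, and let $e_4$ be the fourth elementary symmetric polynomial.

If $p_2\ge4$, then $24e_4(b_1^2,\dots,b_n^2)\ge p_2(p_2-1)(p_2-2)(p_2-3)\ge24$. If $p_2<4$ and $|p_1|>10$, Newton's identity gives
$$24e_4(b)=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4\ge p_1^4-24p_1^2-32|p_1|-24\ge24.$$
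Hence $\mathbf 1[|p_1|>10]\le e_4(b_1^2,\dots,b_n^2)+e_4(b)^2$. By 8-wise independence, each of these two terms has expectation at most $(2\sqrt\epsilon)^4/24$.

The probe meets the support of $v$ with probability at most $\epsilon^2$. So $p=\Pr[|y|>30\mu]\le3\epsilon^2$, and $\hat p\le p+\epsilon\sqrt p\le5\epsilon^2$.

*A vector passing the second test has few large entries.* From $p-\epsilon\sqrt p\le5\epsilon^2$ we get $p\le8\epsilon^2$. Suppose more than $k'=100\epsilon^{3/2}K$ entries exceed $60\mu$ in magnitude, and choose $j=\lfloor k'\rfloor+1$ of them. With $q=\sqrt\epsilon/K$ we have $jq\le1$. At least one chosen entry is sampled with probability at least $jq/2>50\epsilon^2$. By (2), $p>9\epsilon^2$, a contradiction.

*The third test measures the energy of the large entries.* Suppose $\|z\|^2\le80V^2$ and $z=v+w$ with disjoint supports, $|\operatorname{supp}v|\le k'$ and $\|w\|_\infty\le60\mu$. For a $(1/K)$-probe, expanding the moments gives
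$$\mathbb Ey(w)^2=\|w\|^2/K,\qquad\mathbb Ey(w)^4=O(\mu^4),\qquad\mathbb Ey(w)^6=O(\mu^6).$$
Also $y(z)=y(w)$ except with probability $100\epsilon^{3/2}$. Therefore
$$\big|\mathbb E\min(y(z)^2,\kappa)-\|w\|^2/K\big|\le100\epsilon^{3/2}\kappa+\mathbb Ey(w)^6/\kappa^2=O(\epsilon\mu^2),$$
$$\mathbb E\min(y(z)^2,\kappa)^2\le\mathbb Ey(w)^4+100\epsilon^{3/2}\kappa^2=O(\mu^4).$$
Thus $\hat E=\|w\|^2\pm O(\epsilon V^2)$, and $\hat F-\hat E=\|v\|^2\pm O(\epsilon V^2)$.

A clean vector passes when $C_1$ is large enough. For an accepted vector, let $v$ contain its entries exceeding $60\mu$. Then $\|v\|^2=O(\epsilon V^2)$, so $\|z\|_{(k)}^2\le\|v\|^2+3600k\mu^2=O(\epsilon V^2)$. ∎

**The fallback.** We use the following result ([11, Theorem 2.2]; [12, Theorem 6]). Let $0<\eta,\delta'<1/2$ and let $C$ be a large constant. Suppose $G$ has $b\ge C\eta^{-2}\log(1/\delta')$ rows, and its entries are $C\log(1/\delta')$-wise independent and uniform in $\{\pm b^{-1/2}\}$. Then each fixed $z$ satisfies $|\|Gz\|^2-\|z\|^2|\le\eta\|z\|^2$ with probability at least $1-\delta'$.

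**Lemma 7.** Suppose fewer than $c$ coordinates are exceptional. Except with probability $n^{-22c}$, step 3 finds, in time $O(n^5)$, a vector $\hat x$ with at most $3K$ nonzero entries and an adequate residual.

*Proof.* Write $z^\circ=x-x^\circ=v+w$, where $v$ is supported on the exceptional coordinates, $\|w\|_\infty\le3\mu$ and $\|w\|^2\le18V^2$. Let $G_t$ be the blocks of (f), scaled to have unit columns, and put $\eta=\sqrt\epsilon/8$.

For $|J|=3c$, let $U_J$ be the span of $w$ and the coordinate vectors in $J$. Apply the quoted result to a $1/4$-net of its unit sphere, of size at most $9^{3c+1}$. Except with probability $\beta^c$, a block satisfies
$$|\langle G_ta,G_ta'\rangle-\langle a,a'\rangle|\le\eta\|a\|\|a'\|\quad\text{for all }a,a'\in U_J.$$
By (1) and a union bound, except with probability $n^{-22c}$, for every $J$ this holds for at least $99.9\%$ of the blocks.

A *step* replaces a $c$-sparse vector $u$ by the vector $u'$ of the $c$ largest entries of
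$$y=u+\operatorname{median}_t\,G_t^\top G_t(z^\circ-u).$$
Choose $J$ containing the supports of $u$, $u'$ and $v$. Since $z^\circ-u\in U_J$, inequality (3) gives $\|(y-z^\circ)_J\|\le2\eta\|z^\circ-u\|$. Since $u'$ is a best $c$-term approximation of $y_J$,
$$\|u'-v\|\le2\|(y-v)_J\|\le4\eta(\|u-v\|+\|w\|)+2\|w_J\|\le\tfrac12\|u-v\|+\Delta_0,$$
where $\Delta_0=3\sqrt\epsilon\,V$.

Least squares makes the number of steps independent of $\|v\|$. Let $G$ stack the blocks, again scaled to have unit columns. Then $\|G\|\le\sqrt n$, and $\|Ga\|\ge\|a\|/2$ for $c$-sparse $a$. A *phase* starts with a set $S$ of size at most $c$, initially empty. It minimizes $\|G(z^\circ-u)\|$ over $u$ supported on $S$, performs $2\ell$ steps, and passes the final support to the next phase.

Let $a_S$ be the largest magnitude of $v$ outside $S$. The least squares solution has $\|u-v_S\|\le2\sqrt n\|v_{S^c}+w\|$, and hence $\|u-v\|\le3na_S+13\sqrt n\,V$. After the steps, $\|u-v\|\le a_S/2+3\Delta_0$. This also bounds the next value of $a_S$.

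Thus $a_S$ strictly decreases while it exceeds $6\Delta_0$, and it never returns above that value. It has at most $c$ possible values. After $c$ phases, $\|u-v\|\le6\Delta_0$, so $\hat x=x^\circ+u$ has an adequate residual. Its support has size at most $2K+2c\le3K$ by (6). There are $2\lambda$ steps and $c$ least squares problems, all in dimension $O(n)$, which gives the time bound. ∎

**Refinement.** Let $\hat x$ be the vector produced by step 2 or step 3, and put $z=x-\hat x$. It is independent of part (g), which has $L$ tables with $B$ buckets each.

**Lemma 8.** Suppose $\|z\|\le9V$, and fix $J$ with $d=|J|\le\lambda$. Except with probability $n^{-22c}$, the vectors $Y_t=(\Gamma_t^\top\Gamma_tz)_J$ yield, in time $O(\lambda^4\log\lambda)$, an estimate of $z_J$ with squared error $O(V^2/B)$.

*Proof.* Put $W_t=Y_t-z_J$ and $\sigma^2=162V^2/(\beta B)$. By (4), $\mathbb E\langle W_t,u\rangle^2\le\beta\sigma^2\|u\|^2$. Let $\mathcal N$ consist of the points of $d^{-1/2}\mathbb Z^d$ of norm at most 5. A volume bound gives $|\mathcal N|=2^{O(d)}$. By (1), with $L/\lambda$ large enough, the following hold except with the stated probability:

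- at most $L/1000$ indices $t$ have $\|W_t\|^2>d\sigma^2$;
- for each $p\in\mathcal N$, at most $L/1000$ indices have $|\langle W_t,p\rangle|>5\sigma$.

Fix a positive semidefinite $M$ of trace one. Draw $\zeta\sim N(0,M)$, and round its coordinates independently and without bias to adjacent multiples of $d^{-1/2}$. Call the result $p$. Since $\|p-\zeta\|\le1$, we have $p\in\mathcal N$ with probability at least $15/16$.

Suppose $\|W_t\|^2\le d\sigma^2$ and $W_t^\top MW_t>900\sigma^2$. Then $|\langle W_t,\zeta\rangle|>7\sigma$ with probability at least $0.8$, and $|\langle W_t,p-\zeta\rangle|\le2\sigma$ with probability at least $15/16$. So with probability greater than $1/2$, both $p\in\mathcal N$ and $|\langle W_t,p\rangle|>5\sigma$. Averaging over $p$ shows that, in total, at most $3L/1000$ indices have $W_t^\top MW_t>900\sigma^2$.

This holds for every $M$. The minimax theorem therefore gives weights $\omega^*\in[0,1]^L$ with
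$$\sum_t(1-\omega^*_t)\le3L/1000,\qquad\Big\|\sum_t\omega^*_tW_tW_t^\top\Big\|\le900\sigma^2L.$$
The set $I=\{t:\omega_t^*\ge1/2\}$ omits at most $L/100$ indices. It satisfies $\|\frac1L\sum_{t\in I}W_tW_t^\top\|\le s^2$, where $s^2=1800\sigma^2$.

The decoder runs the following filter, starting with all weights $\omega_t=1$. Let $\bar Y$ be the weighted mean, and put $\Sigma=\frac1L\sum_t\omega_t(Y_t-\bar Y)(Y_t-\bar Y)^\top$. If $\Sigma=0$, output $\bar Y$. Otherwise put $M=\Sigma^j/\operatorname{tr}\Sigma^j$, with $j=\lceil\log_2 2d\rceil$. By the power mean inequality, $\nu=\operatorname{tr}(M\Sigma)\ge\|\Sigma\|/2$.

If $\nu\le100s^2$, output $\bar Y$. Otherwise put $f_t=(Y_t-\bar Y)^\top M(Y_t-\bar Y)$, replace each $\omega_t$ by $\omega_t(1-f_t/\max_{t':\omega_{t'}>0}f_{t'})$, and repeat. Each iteration makes a weight zero, so there are at most $L$ iterations. If all weights vanish, output zero.

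We show inductively that $I$ has lost no more weight than its complement. Given this, $I$ retains weight at least $0.98L$. Apply Cauchy–Schwarz to the identity
$$\Big(\sum_{t\in I}\omega_t\Big)(\bar Y-z_J)=\sum_{t\in I}\omega_tW_t+\sum_{t\notin I}\omega_t(Y_t-\bar Y).$$
It gives
$$\|\bar Y-z_J\|^2\le\big(s+0.1\sqrt{\|\Sigma\|}\big)^2/0.98^2\le2.1s^2+0.042\nu.$$
When $\nu>100s^2$, it follows that
$$\frac1L\sum_{t\in I}\omega_tf_t\le2s^2+2\|\bar Y-z_J\|^2<\nu/2.$$
The same sum over all $t$ equals $\nu$, so the induction continues. At termination the squared error is at most $6.3s^2$. ∎

Sort the support of $\hat x$ by decreasing magnitude and divide it into consecutive groups of $k$, the last possibly smaller. Split each of the first $3+1/\epsilon$ groups into at most $\lceil k/\lambda\rceil$ pieces of size at most $\lambda$. Add the estimates of Lemma 8 to $\hat x$ on these pieces, and call the result $x'$. On each refined group, the squared error is
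$$\lceil k/\lambda\rceil\cdot O(V^2/B)=O(\epsilon^2\tau^2).$$

Call an estimate $x'$ *sharp* if its error $e=x'-x$ satisfies two conditions, with a fixed constant $C$. First,
$$\|e\|_{(k)}^2\le C\epsilon\tau^2.\tag{7}$$
Second, for every $a>0$ and every $S\subseteq\{i:|x_i|\ge a\}$ with $|S|\le k$,
$$a\|e_S\|_1\le C\epsilon\tau\big(\tau+a\sqrt{|S|}\big).\tag{8}$$
The sets in these conditions do not depend on the estimate. By (3), if at least three quarters of a collection of estimates are sharp, their coordinatewise median is sharp with constant $4C$.

**Lemma 9.** If $z$ is adequate and Lemma 8 succeeds on every piece, then $x'$ is sharp.

*Proof.* Put $\Delta^2=\max(\|z\|_{(k)}^2,\epsilon\tau^2)=O(\epsilon\tau^2)$. The refined groups have total squared error $O(\epsilon\tau^2)$, and $e=-z$ elsewhere. This proves (7).

If $ka^2\le16\Delta^2$, then $a\|e_S\|_1\le a\sqrt k\|e\|_{(k)}=O(\epsilon\tau^2)$.

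Otherwise, fewer than $k$ coordinates have $|z_i|>a/4$. Let $W=\{i:|\hat x_i|\ge a/2\}$. All but at most $2k$ members of $W$ lie outside $H$ and have $|x_i|\ge a/4$. So $W$ occupies only the first $j$ groups, where
$$j\le3+16\tau^2/(ka^2)\le3+1/\epsilon.$$
These groups were refined. Hence
$$a\|e_{S\cap W}\|_1\le a\sqrt{|S|j}\cdot O(\epsilon\tau)=O(\epsilon\tau)\big(a\sqrt{|S|}+\tau\big).$$
On $S\setminus W$ we have $|z_i|\ge a/2$. Therefore $a\|e_{S\setminus W}\|_1\le2\Delta\|e\|_{(k)}=O(\epsilon\tau^2)$. ∎

**Lemma 10.** If $x'$ is sharp and $\hat H$ indexes its $k$ largest entries, then $\|x-x'_{\hat H}\|^2\le(1+O(\epsilon))\tau^2$.

*Proof.* Let $a$ be the $k$th largest magnitude in $x'$. Put $P=H\setminus\hat H$ and $Q=\hat H\setminus H$. Since $|P|=|Q|$,
$$\|x-x'_{\hat H}\|^2-\tau^2=\|e_{\hat H}\|^2+\sum_{i\in P}(x_i^2-a^2)+\sum_{i\in Q}(a^2-x_i^2).$$
We have $|x_i'|\le a$ on $P$ and $|x_i'|\ge a$ on $Q$. Each summand is therefore at most $2a|e_i|+e_i^2$.

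If $|x_i|<a/2$, a summand in $P$ is negative, and a summand in $Q$ is at most $4e_i^2$. For the remaining members of $P$ and of $Q$, apply (8) with threshold $a/2$ when $a>0$. Here
$$a\sqrt{|P|}=a\sqrt{|Q|}\le\|x'_Q\|\le\tau+\|e_Q\|=O(\tau).$$
Together with (7), this bounds the right side by $O(\epsilon\tau^2)$. ∎

### The base scheme

**Proposition 11.** For an absolute constant $C_0$, the base scheme uses at most $C_0c\log_2n$ bits and returns a sharp estimate with probability at least $1-n^{-c}$. It satisfies items 2 and 4 of Theorem 1.

*Proof.* The rows and bits were counted after FIG. 1. Define all the candidates $\hat x^{(s)}$, whether or not their rounds are reached. They are independent of (e), and $x^\circ$ is independent of (f).

Add the failure probabilities of Lemma 2, the first claim of Lemma 3, $\ell$ uses of Lemma 6, Lemma 7, and at most $n$ uses of Lemma 8. The sum is $O(n^{-18c})\le n^{-c}$. Outside these events, the residual entering step 4 is adequate and Lemma 9 applies.

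On every seed the decoder takes $O(n^6)$ time. The failure events therefore contribute $O(1)$ to its expected time. Outside them, every candidate has at most $3K$ nonzero entries.

One entry of $x^\circ$ costs $\lambda^{O(1)}$ time. Subtracting a candidate from (d) and (e) costs expected time $m\lambda^{O(1)}$, using the listing procedure for the gauges. Over all rounds, together with steps 1 and 4, these tasks cost $m\lambda^{O(1)}$ in expectation.

It remains to count the tree searches, the evaluation of $x^\circ$ at their leaves, and the fallback. By Lemmas 5 and 6, round $s$ is reached with probability at most $X\rho^{s-1}+O(n^{-18})$. By Lemma 4, the expected number of surviving nodes over all executed rounds is
$$\sum_{s=1}^{\ell}O(K\ell2^s)\Big(\sqrt{X\rho^{s-1}}+O(n^{-9})\Big)=O(K\ell\sqrt X)=m\ell^{O(1)}.$$
Each costs $\lambda^{O(1)}$ time. The fallback is reached with probability at most $X\rho^\ell+O(n^{-18})=O(n^{-6})$, so it contributes $O(1)$. ∎

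### Shortening the seed

We use Raz's condenser [13]; see also [14]. For every constant $\alpha>0$ there are constants $N_0$ and $a_0>0$ with the following property. For all large $r$ there is a map
$$\mathrm{Con}:\{0,1\}^r\times[N_0]\to\{0,1\}^{r'},\qquad r'\ge a_0r,$$
computable in time $r^{O(1)}$. If $Y$ has min-entropy at least $\alpha r$ and $U$ is independent and uniform, then $\mathrm{Con}(Y,U)$ is within statistical distance $\alpha$ of a distribution with min-entropy at least $(1-\alpha)r'$.

For $\alpha\le1/10$ and large $r$, necessarily $r'\le2\alpha r$. To see this, take $Y$ uniform on $2^{\lceil\alpha r\rceil}$ points and count the possible outputs.

*Proof of Theorem 1.* We may assume $\lambda\le n$, since otherwise the identity matrix suffices. If $c$ is below a constant depending on $\gamma$, Proposition 11 already uses $O(\log n)$ bits, and Lemma 10 completes the proof.

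Otherwise, set
$$\alpha=\min\Big(\frac\gamma4,\frac1{10},\frac1{4C_0}\Big),\qquad r=\Big\lceil\frac{\lambda}{1-\alpha}\Big\rceil,\qquad c'=\Big\lfloor\frac{r'}{C_0\ell}\Big\rfloor.$$
Then $1\le c'\le c$. The base scheme with parameter $c'$ can use a seed of $r'$ bits. For fixed $x$, let $\mathcal B$ be the set of seeds on which its estimate is not sharp. The density of $\mathcal B$ is at most $n^{-c'}\le2^{-r'/(2C_0)}$.

Draw uniform independent strings $y\in\{0,1\}^r$ and $z\in\{0,1\}^{r'}$. Stack $N_0$ copies of this base scheme, with seeds $\mathrm{Con}(y,u)\oplus z$ for $u\in[N_0]$. Output the $k$ largest entries of the coordinatewise median of their estimates. The seed length is
$$r+r'\le(1+2\alpha)r\le(1+\gamma)\lambda+2.$$
The shift $z$ makes each copy's seed uniform, so the expected time bound carries over.

Fix $z$. Let $\mathcal Y$ be the set of $y$ for which more than a quarter of the seeds belong to $\mathcal B$. If $|\mathcal Y|\ge2^{\alpha r}$, apply the condenser to the uniform distribution on $\mathcal Y$. This gives
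$$\tfrac14<\alpha+|\mathcal B|\,2^{-(1-\alpha)r'}\le\alpha+2^{-r'/(4C_0)}<\tfrac14,$$
a contradiction. Hence $\Pr[y\in\mathcal Y]\le2^{-(1-\alpha)r}\le n^{-c}$.

Outside this event the median is sharp, and Lemma 10 applies. Rescale $\epsilon$ by a constant and discard any padded coordinates. ∎

### Lower bounds

Put $\delta=n^{-c}$. The first argument follows the kernel method of [16]; an analogous count for Johnson–Lindenstrauss families appears in [12].

*Proof of Theorem 2(1).* Suppose there are $2^r$ equally likely seeds. Choose $j=\min(2^r,\lfloor n/(100m)\rfloor)$ of them, and let $\Pi$ project onto the span of all their rows. Some coordinate vector $u$ has $\|\Pi u\|^2\le1/100$.

Put $x=u-\Pi u$. Then $\|x\|^2\ge0.99$ and $\tau\le0.1$. On each chosen seed, $x$ and $-x$ both give zero measurements, and no output is valid for both. So $\delta\ge j/2^{r+1}$. Since $\delta<1/2$, we cannot have $j=2^r$. It follows that $2^r\ge n/(400m\delta)$. ∎

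*Proof of Theorem 2(2).* Price and Woodruff [4, Theorem 4.4] prove $m=\Omega(\epsilon^{-1}k\log(n/k))$ when $\epsilon>\sqrt{k\log n/n}$ and $\delta<1/2$. They also give a bound of the form $\Omega(\epsilon^{-2}(k+\log(1/\delta)))$, through a reduction that loses $1/n$ in failure probability. We prove that term directly for $\delta\le1/n$.

Let $\Pi$ be the random projection onto the row space. At least half of the coordinate vectors $u$ have $\mathbb E\|\Pi u\|^2\le2m/n$. For $t\in\{1,k\}$, choose $t$ disjoint pairs of these coordinates.

Put $\xi=100\epsilon$, and draw $\omega\in\{\pm1\}^t$ uniformly. Let $v$ have values $(1+\xi\omega_j)/\sqrt t$ and $(1-\xi\omega_j)/\sqrt t$ on pair $j$, value 2 on $k-t$ further coordinates, and value zero elsewhere. Let $x=v+\zeta$, where $\zeta\sim N(0,I/n)$. By the assumption on $n$, we have $\|\zeta\|\le2$ and $\|\zeta\|_{(k)}\le\epsilon$ except with probability $\delta$. On this event $\tau^2\le9$.

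Pad the output support to a set $S$ of size $k$, and let $H_v$ index the $k$ largest entries of $v$. Guess $\omega_j=1$ exactly when $S$ contains the first member of pair $j$. If at least $t/4$ guesses are wrong, then $b=|H_v\setminus S|=|S\setminus H_v|\ge t/8$. Moreover,
$$\|x_{H_v\setminus S}\|\ge(1+\xi)\sqrt{b/t}-\epsilon,\qquad\|x_{S\setminus H_v}\|\le(1-\xi)\sqrt{b/t}+\epsilon.$$
These two norms differ by at least $\xi/2$ and sum to at least $1/3$. The squared error therefore exceeds $\tau^2$ by at least $\xi/6>9\epsilon$, and recovery fails. So $t/4$ or more guesses are wrong with probability at most $2\delta$.

Given the matrix and the other signs, guessing $\omega_j$ is a test between two Gaussians. In units of the noise, their squared distance has expectation at most $32\xi^2m/t$. Let $\Phi$ be the normal distribution function. Since $s\mapsto\Phi(-\sqrt s/2)$ is convex, each guess is wrong with probability at least $\Phi(-\xi\sqrt{8m/t})$.

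For $t=1$ this gives $m=\Omega(\lambda/\epsilon^2)$. For $t=k$, suppose $m$ is a sufficiently small multiple of $k/\epsilon^2$. Then each guess is wrong with probability at least $0.4$. At least $k/4$ guesses are then wrong with probability at least $0.2>2\delta$, a contradiction. ∎

### Corrupted measurements

The scheme of [1] tolerates an $O(1/\log n)$ fraction of corrupted measurements. A standard composition, which I do not claim as new, allows any fixed fraction $\varrho<1/2$ without further randomness. Multiply $T$ on the left by a Vandermonde matrix with $\lceil m/(1-2\varrho)\rceil$ rows and distinct nodes. Reed–Solomon decoding over the reals recovers $Tx$ despite arbitrary changes to a $\varrho$ fraction of the measurements. This needs exact arithmetic, and the entries are no longer in $\{0,\pm1\}$.

## What is claimed

1. For fixed $\gamma>0$ and every positive integer $c$, a $(1+\epsilon)$-approximate representation with at most $k$ terms can be recovered for each fixed signal, with failure probability at most $n^{-c}$. The matrix is explicit, has $O(\epsilon^{-1}k\log n+\epsilon^{-2}(k+c\log n))$ rows, and is specified by $(1+\gamma)c\log_2n+O(\log n)$ random bits.
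2. In exact real arithmetic, the scheme of claim 1 decodes its $m$ measurements in expected time $m(c\log n)^{O(1)}$.
3. Among schemes with at most $n/100$ rows, the seed length of claim 1 is minimal up to a factor $1+\gamma$ and an additive $O(\log n)$.
4. The number of rows in claim 1 is minimal up to a constant factor when $k\le n^{1-\Omega(1)}$, $\epsilon\le1/100$, and $n\ge C\epsilon^{-2}(k+c)\log n$ for a sufficiently large constant $C$.
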